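# A short proof of the convergence of stationary points in smooth sample average approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and Zhang (Math Program 119:371–401, 2009) study a nonsmooth stochastic program which is smoothed and then approximated by i.i.d. sampling, with the smoothing parameter tending to zero. Their main theorem says that w.p.1 accumulation points of the resulting stationary points are weak stationary points of the true problem. It needs integrably bounded smoothed gradients, gradient consistency, and closedness of the normal cone mapping at the limit, which holds for convex feasible sets and at interior points. We prove the theorem directly from the scalar strong law of large numbers. The sampled gradients are viewed as a vector measure, and the density of a limit of these measures is the selection that weak stationarity calls for. No uniform, set-valued or epigraphical law of large numbers is used, nor any theorem on Aumann integrals or measurable selections.

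**Keywords** Smoothing method · Sample average approximation · Weak stationary points · Vector measure

**Mathematics Subject Classification (2020)** 90C15 · 49J52 · 60F15

## 1 Introduction

The subject of this paper is the stochastic program

$$\min\ \mathbb{E}[f(x,\xi)]\quad\text{s.t.}\quad x\in\mathcal X, \tag{1.1}$$

where $\mathcal X\subset\mathbb R^m$ is nonempty, $\xi$ is a random vector with values in $\Xi\subset\mathbb R^k$, and $f$ is locally Lipschitz continuous in $x$. Xu and Zhang [15] replace $f$ by a smoothing $\hat f(x,\xi,\epsilon)$, draw an independent identically distributed (i.i.d.) sample $\xi^1,\xi^2,\dots$, and solve the sample average approximation (SAA) problem

$$\min\ \frac1N\sum_{i=1}^N\hat f(x,\xi^i,\epsilon_N)\quad\text{s.t.}\quad x\in\mathcal X. \tag{1.2}$$

Their main result [15, Theorem 4.4] concerns stationary points $x_N$ of (1.2) as $\epsilon_N\to0$. Suppose that the smoothed gradients are integrably bounded and consistent with the Clarke generalized gradient $\partial_xf$. Then, with probability one (w.p.1), an accumulation point $x^*$ at which the normal cone mapping $\mathcal N_{\mathcal X}$ is closed is a *weak stationary point*, that is,

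$$0\in\mathbb E[\partial_xf(x^*,\xi)]+\mathcal N_{\mathcal X}(x^*). \tag{1.3}$$

There are two difficulties. First, $x_N$ and $x^*$ depend on the sample, so a pointwise law of large numbers does not apply. Second, the expectation in (1.3) is Aumann's integral [5], so one has to produce an integrable selection of $\partial_xf(x^*,\cdot)$, although the smoothed gradients need not converge for any given $\xi$.

The proof in [15] combines the uniform law of Shapiro and Xu [12] for enlarged set-valued mappings with dominated convergence for Aumann integrals and a semicontinuity criterion of Hogan. That uniform law extends the law of Artstein and Vitale [2] for random sets, and Tian and Royset [13] show that it fails without the enlargement. One may appeal instead to the graphical law of Norkin and Wets [10], which again contains the main difficulty.

The shortest argument we know for a result of this type is that of Atenas et al. [4, Lemma 2.10], who treat upper-$C^2$ integrands. It uses one substantial theorem for each difficulty. An epigraphical law of large numbers, of the kind in [3], bounds the limit of the averaged subgradients by expected support functions. Clarke's interchange formula [8, Theorem 2.7.2] then identifies the set that these bounds describe. Le [9] treats general weakly convergent distributions, assuming joint outer semicontinuity in $(x,\xi)$, and similarly relies on the formula for the support function of an Aumann integral.

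Our contribution is a proof in which one step deals with both difficulties. Instead of adding up all the sampled gradients, we add up those whose sample point lies in a set $Q$:

$$\nu_N(Q)=\frac1N\sum_{i\le N:\ \xi^i\in Q}\nabla_x\hat f(x_N,\xi^i,\epsilon_N).$$

Along a subsequence, these sums converge to $\mathbb E[a\mathbf 1_Q]$ for some function $a$ and all $Q$ in a countable algebra. The scalar strong law bounds the limit for every such $Q$, so the bounds hold for $a$ almost everywhere and not just in mean. They say that $a$ is the required selection. Apart from the scalar strong law, we need only the Riesz representation theorem in Hilbert space, the monotone class theorem and separation in $\mathbb R^m$.

The ingredients have precedents. Support functions are used in [2], and envelopes over countably many balls are a standard device in epigraphical laws such as [3]. Passing to the limit in vector measures whose densities lie in convex sets is familiar in optimal control; see Vinter and Pappas [14]. The statement of Lemma 4.1 below is essentially the outer half of the graphical law in [10]. Only the proof is offered as new.

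Section 2 contains notation and an elementary lemma. Section 3 recalls the smoothing scheme. Section 4 proves the main theorem, and also the results of [15] on a fixed smoothing parameter and on generalized equations. Section 5 applies the theorem to conditional value at risk. The error bound and the exponential rate in [15] are separate results and are not discussed.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, conv for the convex hull and $\mathbf 1_Q$ for the indicator function of $Q$. A *rational ball* is an open ball with rational center and radius. For a set-valued mapping $\mathcal A$ on $V\subset\mathbb R^n$, the outer limit $\overline{\lim}_{V\ni v\to v^*}\mathcal A(v)$ is the set of limits of sequences $y_j\in\mathcal A(v_j)$ with $v_j\in V$ and $v_j\to v^*$. It is a closed set.

As in [15], the normal cone $\mathcal N_{\mathcal X}(x)$ is the polar of the tangent cone $\overline{\lim}_{t\downarrow0}(\mathcal X-x)/t$. The limiting normal cone is

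$$\overline{\mathcal N}_{\mathcal X}(x):=\overline{\lim_{\mathcal X\ni x'\to x}}\ \mathcal N_{\mathcal X}(x').$$

We call $\mathcal N_{\mathcal X}$ *closed at* $x$ if the two cones agree there. This is so at interior points, where both are $\{0\}$. It is also so when $\mathcal X$ is convex, because $\zeta\in\mathcal N_{\mathcal X}(x)$ then means $\zeta^T(x''-x)\le0$ for all $x''\in\mathcal X$, and these inequalities pass to the limit.

### 2.1 Expectations and densities

Let $\mu$ be the distribution of $\xi$ on the Borel subsets of $\Xi$. Measurability on $\Xi$ refers to the completion of $\mu$. For an integrable function $\varphi$ on $\Xi$, put

$$\mathbb E[\varphi]:=\int\varphi\,d\mu,\qquad \mathbb E_N[\varphi]:=\frac1N\sum_{i=1}^N\varphi(\xi^i).$$

The expectation of a set-valued mapping $\mathcal K$ on $\Xi$ is the set of vectors $\mathbb E[a]$, where $a$ is integrable and $a(\xi)\in\mathcal K(\xi)$ for almost every (a.e.) $\xi$. We use nothing about it beyond this definition.

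Let $\mathcal Q$ be the algebra of subsets of $\Xi$ generated by the sets $\Xi\cap B$, with $B$ a rational ball in $\mathbb R^k$. It is countable, contains $\Xi$ and generates the Borel sets. The following facts are standard. The argument for (a) is von Neumann's for the Radon–Nikodym theorem.

**Lemma 2.1** (a) *Let $\kappa\ge0$ be integrable, and let $\nu:\mathcal Q\to\mathbb R^m$ be finitely additive with $\|\nu(Q)\|\le\mathbb E[\kappa\mathbf 1_Q]$ for all $Q\in\mathcal Q$. Then there is an integrable $a:\Xi\to\mathbb R^m$ with $\nu(Q)=\mathbb E[a\mathbf 1_Q]$ for all $Q\in\mathcal Q$.*

(b) *If $\varphi$ is integrable and $\mathbb E[\varphi\mathbf 1_Q]\ge0$ for all $Q\in\mathcal Q$, then $\varphi\ge0$ a.e.*

*Proof* (a) It suffices to take $m=1$. For a step function $s=\sum_jc_j\mathbf 1_{Q_j}$ with disjoint $Q_j\in\mathcal Q$, put $\Lambda(s):=\sum_jc_j\nu(Q_j)$. By additivity $\Lambda$ is well defined and linear, and

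$$|\Lambda(s)|\le\mathbb E[\kappa|s|]\le\mathbb E[\kappa]^{1/2}\,\mathbb E[\kappa s^2]^{1/2}.$$

The Riesz theorem gives $b\in L^2(\kappa\,d\mu)$ with $\Lambda(s)=\mathbb E[\kappa bs]$. Take $a:=\kappa b$, which is integrable by the Cauchy–Schwarz inequality.

(b) We may assume that $\varphi$ is Borel. The Borel sets $S$ with $\mathbb E[\varphi\mathbf 1_S]\ge0$ form a monotone class containing $\mathcal Q$. Hence they include all Borel sets, and in particular $\{\varphi<0\}$. □

## 3 Smooth approximations

We use the notion of smoothing that [15] takes from Ralph and Xu [11].

**Definition 3.1** A function $\hat f(x,\xi,\epsilon)$, measurable in $\xi$, is a *smoothing* of $f$ if for every $\xi\in\Xi$:

(a) $\hat f(\cdot,\xi,0)=f(\cdot,\xi)$;

(b) $\hat f(\cdot,\xi,\cdot)$ is Lipschitz continuous near each point $(x,0)$;

(c) $\hat f(\cdot,\xi,\cdot)$ is continuously differentiable where $\epsilon\ne0$.

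The limiting behavior of the gradients is recorded by the set

$$\mathcal G(x,\xi):=\operatorname{conv}\ \overline{\lim_{x'\to x,\ \epsilon\downarrow0}}\ \{\nabla_x\hat f(x',\xi,\epsilon)\}, \tag{3.4}$$

which is customary in the study of smoothing methods [7]. We say that *gradient consistency* holds at $x$ if

$$\mathcal G(x,\xi)\subset\partial_xf(x,\xi)\quad\text{for a.e. }\xi. \tag{3.5}$$

Theorem 4.4 of [15] is stated with a set written $\partial_x\hat f(x,\xi,0)$. In its proof, this is the convex hull of the outer limit of $\partial_x\hat f(x',\xi,\epsilon)$ as $(x',\epsilon)\to(x,0)$, which clearly contains $\mathcal G(x,\xi)$. In [15, Sect. 3], consistency is defined through the projection of the joint Clarke gradient $\partial_{(x,\epsilon)}\hat f(x,\xi,0)$ onto the $x$-space. This set also contains $\mathcal G(x,\xi)$, since the full gradients are bounded near $(x,0)$ by (b) and their limits belong to the joint Clarke gradient.

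With either meaning, a conclusion stated with $\mathcal G$ implies the one in [15], and (3.5) follows from the consistency assumed there. The symbol cannot be read as the Clarke gradient of $\hat f(\cdot,\xi,0)$ alone, because the theorem would then be false.

*Example 3.1* Let $\mathcal X=[-1,1]$, $f(x)=x$, and $\hat f(x,\epsilon)=x-\epsilon\arctan(x/\epsilon)$ for $\epsilon\ne0$. Both partial derivatives are bounded and $|\hat f-f|\le\pi|\epsilon|/2$, so $\hat f$ is a smoothing. Its derivative in $x$ is $x^2/(x^2+\epsilon^2)$. Thus $0$ is stationary for every $\epsilon\neq0$, whereas $\partial f(0)=\{1\}$. Here $\mathcal G(0)=[0,1]$.

## 4 Convergence of SAA stationary points

A point $x_N\in\mathcal X$ is *stationary* for (1.2) if

$$0\in\frac1N\sum_{i=1}^N\nabla_x\hat f(x_N,\xi^i,\epsilon_N)+\mathcal N_{\mathcal X}(x_N). \tag{4.6}$$

The next condition is Assumption 4.1 of [15], without its requirement at $\epsilon=0$.

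**Assumption 4.1** *There are a nonempty compact set $\mathcal C\subset\mathcal X$, a number $\epsilon_0>0$ and an integrable function $\kappa$ such that $\|\nabla_x\hat f(x,\xi,\epsilon)\|\le\kappa(\xi)$ for all $x\in\mathcal C$, $\epsilon\in(0,\epsilon_0]$ and $\xi\in\Xi$.*

All the work is done in the following lemma. The main theorem needs only a single-valued $\mathcal A$, but allowing sets does not change the proof.

**Lemma 4.1** *Let $V\subset\mathbb R^n$ and let $\kappa$ be integrable. For $v\in V$ and $\xi\in\Xi$, let $\mathcal A(v,\xi)$ be a nonempty set of vectors in $\mathbb R^m$ of norm at most $\kappa(\xi)$. Suppose that*

$$h_{B,d}(\xi):=\sup\{d^Ty:\ y\in\mathcal A(v,\xi),\ v\in B\cap V\}$$

*is measurable for every rational ball $B$ meeting $V$ and every $d\in\mathbb Q^m$. Then the following holds on a single event of probability one.*

*Let $v_N\in V$ and $y_N^i\in\mathcal A(v_N,\xi^i)$, $i\le N$, be given for $N$ in an infinite set $J$, and let $v_N\to v^*\in\mathbb R^n$ along $J$. Then there is an integrable function $a$ with*

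$$a(\xi)\in\operatorname{conv}\ \overline{\lim_{V\ni v\to v^*}}\ \mathcal A(v,\xi)\quad\text{for a.e. }\xi, \tag{4.7}$$

*such that $\frac1N\sum_{i=1}^Ny_N^i\to\mathbb E[a]$ along a subsequence of $J$.*

*Proof* The functions $\kappa\mathbf 1_Q$ and $h_{B,d}\mathbf 1_Q$, with $Q\in\mathcal Q$, form a countable family. They are integrable, since $|h_{B,d}|\le\|d\|\kappa$. By the strong law of large numbers, w.p.1 we have $\mathbb E_N[\varphi]\to\mathbb E[\varphi]$ for every $\varphi$ in the family. Fix such a sample. The rest of the proof is deterministic.

For $N\in J$ and $Q\in\mathcal Q$, put

$$\nu_N(Q):=\frac1N\sum_{i=1}^N\mathbf 1_Q(\xi^i)\,y_N^i .$$

Then

$$\|\nu_N(Q)\|\le\mathbb E_N[\kappa\mathbf 1_Q],\qquad d^T\nu_N(Q)\le\mathbb E_N[h_{B,d}\mathbf 1_Q]\quad\text{whenever }v_N\in B. \tag{4.8}$$

By the first inequality and a diagonal argument, there is a subsequence along which $\nu_N(Q)$ converges for every $Q\in\mathcal Q$. The limit is finitely additive in $Q$ and has norm at most $\mathbb E[\kappa\mathbf 1_Q]$. By Lemma 2.1(a), it equals $\mathbb E[a\mathbf 1_Q]$ for an integrable $a$. Taking $Q=\Xi$ gives $\frac1N\sum_iy_N^i\to\mathbb E[a]$.

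If $v^*\in B$, then $v_N\in B$ for large $N\in J$. The second inequality in (4.8) therefore gives $\mathbb E[d^Ta\,\mathbf 1_Q]\le\mathbb E[h_{B,d}\mathbf 1_Q]$ for all $Q\in\mathcal Q$. By Lemma 2.1(b) and countability, a.e. $\xi$ satisfies $\kappa(\xi)<\infty$ and

$$d^Ta(\xi)\le h_{B,d}(\xi)\quad\text{for all }d\in\mathbb Q^m\text{ and all rational balls }B\ni v^*. \tag{4.9}$$

Fix such a $\xi$, and let $L$ be the outer limit in (4.7), which is compact. Let $d\in\mathbb Q^m$. Applying (4.9) to balls shrinking to $v^*$, we find $w_j\to v^*$ in $V$ and $y_j\in\mathcal A(w_j,\xi)$ with $d^Ty_j\ge d^Ta(\xi)-1/j$. The bounded sequence $\{y_j\}$ has a cluster point, which lies in $L$. Hence

$$d^Ta(\xi)\le\max_{y\in L}d^Ty.$$

By continuity this holds for all $d\in\mathbb R^m$. No hyperplane strictly separates $a(\xi)$ from the compact convex set $\operatorname{conv}L$, so $a(\xi)\in\operatorname{conv}L$. □

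We can now prove the main theorem of [15].

**Theorem 4.1** *Let $\hat f$ be a smoothing of $f$ satisfying Assumption 4.1. Then the following holds on a single event of probability one.*

*Let $0<\epsilon_N\to0$, and let $x_N$ satisfy (4.6) for all large $N$. Let $x^*$ be an accumulation point of $\{x_N\}$ such that $\mathcal C$ contains a neighborhood of $x^*$ relative to $\mathcal X$. Then*

$$0\in\mathbb E[\mathcal G(x^*,\xi)]+\overline{\mathcal N}_{\mathcal X}(x^*). \tag{4.10}$$

*If gradient consistency holds at $x^*$, then $\mathcal G$ may be replaced by $\partial_xf$. If $\mathcal N_{\mathcal X}$ is closed at $x^*$, then $\overline{\mathcal N}_{\mathcal X}$ may be replaced by $\mathcal N_{\mathcal X}$. When both conditions hold, $x^*$ is a weak stationary point of (1.1).*

*Proof* Take $V:=\mathcal C\times(0,\epsilon_0]$ and $\mathcal A((x,\epsilon),\xi):=\{\nabla_x\hat f(x,\xi,\epsilon)\}$. The gradient is continuous in $(x,\epsilon)\in V$, and it is measurable in $\xi$ as a limit of difference quotients. The supremum defining $h_{B,d}$ can thus be taken over a countable dense subset of $B\cap V$, so it is measurable and Lemma 4.1 applies.

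Along a subsequence, $v_N:=(x_N,\epsilon_N)$ lies in $V$ and tends to $(x^*,0)$. The lemma gives an integrable $a$ with $a(\xi)\in\mathcal G(x^*,\xi)$ a.e., such that the average in (4.6) tends to $\mathbb E[a]$ along a further subsequence. The negative of that average belongs to $\mathcal N_{\mathcal X}(x_N)$. Hence $-\mathbb E[a]\in\overline{\mathcal N}_{\mathcal X}(x^*)$, which proves (4.10). The remaining assertions follow from the definitions. □

Theorem 4.4 of [15] is printed with the cone $\mathcal N_{\mathcal X}$, under the hypothesis that $\mathcal C\subset\mathcal X$ contains a neighborhood of $x^*$. If this means a neighborhood in $\mathbb R^m$, then $x^*$ is interior, closedness is automatic, and Theorem 4.1 gives the printed conclusion. The applications in [15] need relative neighborhoods. The argument there then relies on closedness of the normal cone mapping, as does the end of the proof of [15, Theorem 3.1]. The next example shows that this property cannot be dispensed with.

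*Example 4.1* Let $\mathcal X=\mathcal C=\{(s,t)\in[0,1]^2:\ st=0\}$ and $f=\hat f=-t$. At $x_N=(1/(N+1),0)$ the normal cone is $\{0\}\times\mathbb R$. It contains $-\nabla f=(0,1)$, so $x_N$ is stationary. At the limit $x^*=0$, the cone $\mathcal N_{\mathcal X}(0)$ is the nonpositive quadrant, and (1.3) fails.

*Remark 4.1* The same proof covers a fixed parameter $\epsilon_N=\epsilon\in(0,\epsilon_0]$, which is the case treated in [15, Theorem 4.1]. Then $v^*=(x^*,\epsilon)$, the outer limit in (4.7) is a single point by continuity, and

$$0\in\mathbb E[\nabla_x\hat f(x^*,\xi,\epsilon)]+\overline{\mathcal N}_{\mathcal X}(x^*).$$

Negative parameters may be included in $V$ if the bound in Assumption 4.1 is imposed on them and the limit in (3.4) is taken from both sides.

*Remark 4.2* The exceptional null set is chosen before $x_N$, $\epsilon_N$ and $x^*$. These may therefore depend on the sample in any way, measurable or not. Independence is used only to obtain $\mathbb E_N[\varphi]\to\mathbb E[\varphi]$ w.p.1 for integrable $\varphi$. By Birkhoff's theorem, the results also hold for stationary ergodic samples with marginal distribution $\mu$.

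In [15] the main theorem is deduced from a result on stochastic generalized equations [15, Theorem 4.3]. We did not need that result, but it also follows from Lemma 4.1.

**Theorem 4.2** *Let $V\subset\mathbb R^m$ be compact. Let $\mathcal A:V\times\Xi\to2^{\mathbb R^m}$ be jointly measurable with nonempty compact values, upper semicontinuous in $v$ for a.e. $\xi$, and bounded in norm by an integrable function of $\xi$. Then w.p.1 every accumulation point $v^*$ of solutions $v_N\in V$ of*

$$0\in\frac1N\sum_{i=1}^N\mathcal A(v_N,\xi^i)+\mathcal N_V(v_N)$$

*satisfies $0\in\mathbb E[\operatorname{conv}\mathcal A(v^*,\xi)]+\overline{\mathcal N}_V(v^*)$. The last cone equals $\mathcal N_V(v^*)$ when $\mathcal N_V$ is closed at $v^*$.*

*Proof* The set $\{h_{B,d}>t\}$ is the projection onto $\Xi$ of the jointly measurable set

$$\{(v,\xi):\ v\in B\cap V,\ \mathcal A(v,\xi)\cap\{y:d^Ty>t\}\ne\emptyset\}.$$

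For a complete probability space $\Xi$, the projection onto $\Xi$ of a product measurable subset of $\mathbb R^m\times\Xi$ is measurable [6, Theorem III.23]. So Lemma 4.1 applies.

Choose $y_N^i\in\mathcal A(v_N,\xi^i)$ with $-\frac1N\sum_iy_N^i\in\mathcal N_V(v_N)$, and use the lemma along a subsequence with $v_N\to v^*$. The resulting function $a$ satisfies $-\mathbb E[a]\in\overline{\mathcal N}_V(v^*)$. By upper semicontinuity and closedness of the values, the outer limit in (4.7) is $\mathcal A(v^*,\xi)$ for a.e. $\xi$. □

## 5 An application

We illustrate the meaning of the density $a$ in the conditional value at risk problem of [15, Sect. 5.1]. Let $\beta\in(0,1)$ and $c:=1/(1-\beta)$. The decision variable is $(x,\alpha)\in\mathcal X\times\mathbb R$, and

$$f(x,\alpha,\xi)=\alpha+c\max(0,g(x,\xi)-\alpha).$$

The smoothing of Alexander et al. [1] replaces $\max(0,z)$ by $(z+|\epsilon|)^2/(4|\epsilon|)$ when $|z|<|\epsilon|$, and leaves it unchanged otherwise.

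**Proposition 5.1** *Let $\mathcal X$ be convex and compact. Let $g$ be measurable in $\xi$ and continuously differentiable in $x$, with $\|\nabla_xg\|$ bounded on $\mathcal X$ by an integrable function of $\xi$. Let $0<\epsilon_N\to0$. Then w.p.1, for every accumulation point $(x^*,\alpha^*)$ of stationary points of the smoothed SAA problems, there is a measurable $\tau:\Xi\to[0,1]$ such that*

$$\mathbb E[\tau]=1-\beta,\qquad 0\in\mathbb E[\tau(\xi)\nabla_xg(x^*,\xi)]+\mathcal N_{\mathcal X}(x^*).$$

*Moreover, $\tau=1$ a.e. on $\{g(x^*,\cdot)>\alpha^*\}$ and $\tau=0$ a.e. on $\{g(x^*,\cdot)<\alpha^*\}$.*

*Proof* For $\epsilon>0$, the gradient of the smoothed integrand in $(x,\alpha)$ is

$$(c\tau\nabla_xg(x,\xi),\ 1-c\tau), \tag{5.11}$$

where $\tau\in[0,1]$ equals $1$ if $g-\alpha\ge\epsilon$ and $0$ if $g-\alpha\le-\epsilon$. Hence Assumption 4.1 holds on $\mathcal X\times[-r,r]$ for each positive integer $r$. On the intersection of the corresponding events, Theorem 4.1 applies to every accumulation point.

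Every element of $\mathcal G((x^*,\alpha^*),\xi)$ has the form (5.11) with $x=x^*$ and $\tau\in[0,1]$, where $\tau=1$ if $g(x^*,\xi)>\alpha^*$ and $\tau=0$ if $g(x^*,\xi)<\alpha^*$. The last coordinate of the selection given by (4.10) therefore determines a measurable $\tau(\xi)$. The normal cone of the convex set $\mathcal X\times\mathbb R$ at $(x^*,\alpha^*)$ is $\mathcal N_{\mathcal X}(x^*)\times\{0\}$, so the two components of (4.10) are the asserted relations. □

## References

1. Alexander, S., Coleman, T.F., Li, Y.: Minimizing CVaR and VaR for a portfolio of derivatives. J. Bank. Finance **30**, 583–605 (2006)
2. Artstein, Z., Vitale, R.A.: A strong law of large numbers for random compact sets. Ann. Probab. **3**, 879–882 (1975)
3. Artstein, Z., Wets, R.J.-B.: Consistency of minimizers and the SLLN for stochastic programs. J. Convex Anal. **2**, 1–17 (1995)
4. Atenas, F., Jofré, A., Pérez-Aros, P., Torregrosa-Belén, D.: A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka–Łojasiewicz condition. arXiv:2608.05460 (2026)
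5. Aumann, R.J.: Integrals of set-valued functions. J. Math. Anal. Appl. **12**, 1–12 (1965)
6. Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Lecture Notes in Mathematics, vol. 580. Springer, Berlin (1977)
7. Chen, X.: Smoothing methods for nonsmooth, nonconvex minimization. Math. Program. **134**, 71–99 (2012)
8. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
9. Le, T.: Graphical stability of set-valued integrals under measure perturbations. arXiv:2607.19035 (2026)
10. Norkin, V.I., Wets, R.J.-B.: On a strong graphical law of large numbers for random semicontinuous mappings. Vestnik S.-Petersburg Univ. Ser. 10, no. 3, 102–111 (2013)
11. Ralph, D., Xu, H.: Implicit smoothing and its application to optimization with piecewise smooth equality constraints. J. Optim. Theory Appl. **124**, 673–699 (2005)
12. Shapiro, A., Xu, H.: Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. J. Math. Anal. Appl. **325**, 1390–1399 (2007)
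13. Tian, L., Royset, J.O.: Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568 (2025)
14. Vinter, R.B., Pappas, G.: A maximum principle for nonsmooth optimal-control problems with state constraints. J. Math. Anal. Appl. **89**, 212–232 (1982)
15. Xu, H., Zhang, D.: Smooth sample average approximation of stationary points in nonsmooth stochastic optimization and applications. Math. Program. **119**, 371–401 (2009). DOI 10.1007/s10107-008-0214-0
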